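# The cost of the subspace method for symmetric eigenvalue optimization problems with many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subspace method of De Vlieger and Meerbergen minimizes the largest eigenvalue of a symmetric definite pencil $(A(x),B(x))$. We bound the number of large eigenvalue problems it solves to reach accuracy $\epsilon$, for $p$ affine parameters in a compact convex set and with all subproblems solved exactly. The constants depend on the contrast of $B$ and on the constants in the hypotheses, but not otherwise on $p$ or the matrix size.

If the first lower bound exceeds the second eigenvalue everywhere by a fixed margin, as it does in compliance minimization, then $O(p\log(1/\epsilon))$ solves suffice. If instead strict complementarity holds at all minimizers and $A(x)$ is dominated by a matrix with algebraically decaying eigenvalues, then for fixed multiplicity the count from any start is a polynomial in $p$ plus $O(\log(1/\epsilon))$. It drops to $p+o(p+\log(1/\epsilon))$ if, in addition, $B$ is constant and the optimal eigenvalue is simple. This covers the discrete Laplacian with densities between fixed positive bounds. Examples with unfavourable tie-breaking show that the dependence on $p$ is essentially sharp, and that Kelley's method can need exponentially many solves under the same hypotheses.

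**Keywords:** Eigenvalue optimization, subspace methods, iteration complexity.
**MSC:** 15A18, 65F15, 90C60.

## 1 Introduction

Let

$$A(x)u=\lambda B(x)u,\qquad A(x)=A_0+\sum_{i=1}^p x_iA_i,\quad B(x)=B_0+\sum_{i=1}^p x_iB_i, \tag{1}$$

be an eigenvalue problem with real symmetric $n\times n$ matrices. The parameter $x$ ranges over a compact convex set $\mathcal H\subset\mathbb R^p$ on which $B(x)$ is positive definite. We seek the minimum $\lambda^*$ of the largest eigenvalue $\lambda_{\max}(x)$. When $A$ is a mass matrix and $B$ a stiffness matrix, this is the design of a structure with the highest fundamental frequency. When $A=ff^T$, it is the minimization of the compliance $f^TB(x)^{-1}f$.

De Vlieger and Meerbergen [3] gave two methods for large $n$. Each computes one eigenvector per iteration and moves to a minimizer of a lower model of $\lambda_{\max}$. The *diagonal method* uses the maximum of the Rayleigh quotients of the computed vectors; for constant $B$ it is Kelley's cutting plane method [10]. The *subspace method* uses the largest Ritz value on their span. Both were shown to converge, without a rate. For a Laplacian with $p=2,5,10$, the diagonal method needed 32, 76 and 165 eigenvalue solves, and the subspace method only 7, 13 and 15 to 19.

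Later work on the subspace method concerns its asymptotic order. Kangal, Meerbergen, Mengi and Michiels [8] proved superlinear convergence at a smooth nondegenerate minimizer for $p=1$, and for general $p$ with additional eigenvector computations in each iteration. For $p=1$, Kressner, Lu and Vandereycken [11] obtained the order $1+\sqrt2$, and Kangal and Mengi [9] treated multiple eigenvalues. These results do not say how the cost grows with $p$. Like Kelley's method, the subspace method has no stabilization, and Kelley's method can take exponentially many steps in $p$ [13, §3.3.2].

Guarantees are available for other algorithms. The spectral bundle method [7] adds a proximal term; it converges sublinearly, and eventually linearly under strict complementarity if enough eigenvectors are computed per step [5]. See [6] for a linearly convergent Frank–Wolfe method on the spectrahedron, and [14] for reduced models with trust regions in compliance minimization. For general convex functions, the centre of gravity method uses $O(p\log(1/\epsilon))$ evaluations, which is the optimal order [13, §3.2].

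In this paper, we show that the unmodified subspace method avoids the exponential cost on large classes of design problems. Let $N$ be the number of expansions of the subspace, and let $\chi$ be the contrast of $B$, defined in (2).

1. Under a visibility condition, which allows multiple eigenvalues, $N=O(p\log(1/\epsilon))$ (Theorem 6). The condition holds if the first lower bound exceeds the second eigenvalue on all of $\mathcal H$ by a fixed margin. It therefore holds for compliance minimization with bounded contrast, from any starting point.
2. Suppose that strict complementarity holds at all minimizers with multiplicity $m$, and that $A(x)$ is dominated by a matrix with algebraically decaying eigenvalues. From any start, $N\le O(mp^{d+1})+m\log(1/\epsilon)$, where $d=O(\sqrt\chi\log(2\chi))$ for fixed complementarity constants. For constant $B$ and $m=1$, we get $N\le p+o(p+\log(1/\epsilon))$ (Theorem 9). To leading order in $p$, this is the cost of one finite difference Hessian.
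3. For a membrane whose density ranges over all measurable functions with given bounds and mass, $N=O(\log(1/\epsilon)/\log\log(1/\epsilon))$, provided that the optimal interface is nondegenerate (Theorem 11).

The first two results need neither a unique minimizer nor a nonsingular Hessian. We know of no earlier bound for this method that is polynomial in $p$.

As in [3], we assume that the eigenvalue problems and the reduced problems are solved exactly, and we count only the large eigenvalue problems. The upper bounds hold for every choice among tied minimizers. The lower bounds use particular choices, as does the classical example for Kelley's method.

Section 2 collects properties of the reduced problems. Section 3 proves the first result, and §4 the other two. Section 5 gives the lower bounds, and §6 the conclusions.

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}$ for the Euclidean distance, $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $M[v]=v^TMv$. The eigenvalues of (1) are $\lambda_{\max}(x)=\lambda_1(x)\ge\lambda_2(x)\ge\cdots$, and

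$$\Delta(x)=\lambda_{\max}(x)-\lambda^*.$$

A *maximal eigenvector* at $x$ is an eigenvector $u$ for $\lambda_{\max}(x)$ with $B(x)[u]=1$.

## 2 Properties of the reduced problems

The iterates do not change under a congruence, or when $A$ is replaced by $(A-c_1B)/c_2$ with $c_2>0$. We therefore assume throughout that

$$0\preceq A(x)\preceq B(x),\qquad I\preceq B(x)\preceq\chi I\qquad(x\in\mathcal H), \tag{2}$$

and measure $\epsilon\in(0,1)$ on this scale. We call $\chi$ the *contrast*. For a stiffness matrix, it can be taken as the ratio of the extreme material coefficients, whatever the mesh.

For a nonzero subspace $V$, let $\theta_V(x)=\max_{0\ne v\in V}A(x)[v]/B(x)[v]$.

**Algorithm 1 (subspace method [3])** Given a nonzero subspace $V_0$, do for $k=1,2,\dots$:

1. Choose a minimizer $x^{(k)}$ of $\theta_{V_{k-1}}$ on $\mathcal H$, and let $\theta_k$ be the minimum.
2. Compute a maximal eigenvector $u_k$ at $x^{(k)}$, and set $g_k=\lambda_{\max}(x^{(k)})-\theta_k$.
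3. Stop if $g_k\le\epsilon$. Otherwise set $V_k=V_{k-1}+\operatorname{span}\{u_k\}$.

*Starting at* $x^{(0)}$ means that $V_0$ is spanned by a maximal eigenvector at $x^{(0)}$. The values $\theta_k$ are nondecreasing and at most $\lambda^*$. Hence $g_k$ bounds both $\Delta(x^{(k)})$ and $\lambda^*-\theta_k$.

Let $N$ be the number of iterations with $g_k>\epsilon$. For $k\le N$ we have $u_k\notin V_{k-1}$, and we write

$$u_k=y_k+\delta_kq_k,\qquad y_k\in V_{k-1},\quad q_k\perp V_{k-1},\quad\|q_k\|=1,\quad\delta_k>0. \tag{3}$$

The vectors $q_1,\dots,q_N$ are orthonormal.

**Lemma 1** *For $k\le N$, we have $g_k\le\chi\delta_k^2$.*

Proof. Evaluate $A$, $B$ and $\lambda=\lambda_{\max}$ at $x^{(k)}$. Let $y$ be the $B$-orthogonal projection of $u_k$ on $V_{k-1}$, and let $s^2=B[u_k-y]$. Then $s^2\le\chi\delta_k^2$. Since $A\succeq\lambda Bu_ku_k^TB$, the Rayleigh quotient of $y$ gives $\theta_k\ge\lambda(1-s^2)$. This inequality also holds if $y=0$. Thus $g_k\le\lambda s^2\le s^2$. □

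**Definition 1** A *certificate of level* $\theta$ is a nonzero matrix $X\succeq0$ with $\langle A(x)-\theta B(x),X\rangle\ge0$ for all $x\in\mathcal H$. It is *optimal* if $\theta=\lambda^*$.

A certificate of some level is also a certificate of every lower level.

**Lemma 2** *Every nonzero subspace $V$ contains the range of a certificate of level $\theta=\min_{\mathcal H}\theta_V$.*

Proof. Let $X$ range over the positive semidefinite matrices of trace one with range in $V$. For each $x$, a Ritz vector shows that $\max_X\langle A(x)-\theta B(x),X\rangle\ge0$. By the minimax theorem, one $X$ works for all $x$. □

At a minimizer $x^*$, the matrix $\lambda^*B(x^*)-A(x^*)$ is positive semidefinite. The range of an optimal certificate therefore lies in its kernel.

**Definition 2** The problem is *strictly complementary with constants* $(m,\mu,\gamma)$, where $\mu,\gamma\in(0,1]$, if both of the following hold:

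- there is an optimal certificate $X^*$ of trace one and rank $m$ whose positive eigenvalues are at least $\mu$;
- $\lambda_{\max}(x)-\lambda_{m+1}(x)\ge\gamma$ whenever $\Delta(x)\le\gamma$.

By compactness, such constants exist whenever the rank of some optimal certificate equals the multiplicity of $\lambda^*$ at every minimizer. If $\lambda^*$ is simple at every minimizer, this is automatic, with $m=\mu=1$.

The next lemma is an eigenvector version of the quadratic growth estimates of semidefinite programming; compare [5].

**Lemma 3** *In the setting of Definition 2, let $E$ be the range of $X^*$ and let $K=\chi/(\mu\gamma)$. Every maximal eigenvector $u$ at any $x\in\mathcal H$ satisfies*

$$\operatorname{dist}(u,E)^2\le K\Delta(x). \tag{4}$$

Proof. Since $\|u\|\le1$, we may assume that $\Delta(x)\le\gamma$. Put $B=B(x)$ and $M=\lambda_{\max}(x)B-A(x)\succeq0$. If $e\in E$ and $B[e]=1$, then $\|e\|\le1$, so

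$$\mu M[e]\le\langle M,X^*\rangle\le\Delta(x)\langle B,X^*\rangle\le\chi\Delta(x).$$

Let $F$ be the span of $m$ leading eigenvectors at $x$; it contains $u$. The squared $B$-distance from $e$ to $F$ is at most $M[e]/\gamma\le K\Delta(x)$. The largest principal angle between spaces of equal dimension is symmetric in the two spaces. Hence the same bound holds for the squared $B$-distance from $u$ to $E$, which dominates the Euclidean one. □

## 3 Convergence theory based on certificates

Kelley's method is slow when its lower bound stagnates while the iterates explore a flat part of the model. We show that the subspace method stagnates for only $O(p)$ steps, as long as the new eigenvectors are not nearly orthogonal to an old certificate. The reason is that all residuals of a fixed vector lie in a space of dimension $2p+2$, and each stagnating step adds a new direction with a substantial component in that space.

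**Definition 3** Let $\gamma,\omega\in(0,1]$. The pencil is *$(\gamma,\omega)$-visible at level* $\theta$ if

$$u^TB(x)XB(x)u\ge\omega\,\langle B(x),X\rangle\,B(x)[u]$$

for every $x\in\mathcal H$, every certificate $X$ of level $\theta$, and every $u$ in the span of the eigenvectors at $x$ with eigenvalues above $\lambda_{\max}(x)-\gamma$.

Suppose that no optimal certificate annihilates $B(x)u$ for any $x\in\mathcal H$ and maximal eigenvector $u$ at $x$. Then, by compactness, visibility holds with some constants at some level below $\lambda^*$. Explicit constants for simple eigenvalues are given in §3.2.

### 3.1 The length of a stagnation

In this subsection, the pencil is $(\gamma,\omega)$-visible at level $\theta_1$, and

$$a=\frac{\gamma\omega^2}{8\chi},\qquad L=\frac{(p+1)\chi}{a}.$$

**Lemma 4** *For $k\le N$, we have $\delta_k^2\le g_k/(\gamma\omega)$.*

Proof. Evaluate $A$, $B$ and $\lambda=\lambda_{\max}$ at $x^{(k)}$. Let $X$ be a certificate of level $\theta_k$ with range in $V_{k-1}$, scaled so that $\langle B,X\rangle=1$. Put

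$$\hat X=B^{1/2}XB^{1/2},\qquad\hat A=B^{-1/2}AB^{-1/2},\qquad\hat u=B^{1/2}u_k.$$

Let $P$ be the spectral projector of $\hat A$ for the eigenvalues above $\lambda-\gamma$. From $\langle\lambda I-\hat A,\hat X\rangle\le g_k$ we get $\langle I-P,\hat X\rangle\le g_k/\gamma$.

Visibility says that $P\hat XP\succeq\omega P$. So there is a $z$ in the range of $P$ with $P\hat Xz=\hat u$ and $\hat X[z]=z^T\hat u\le1/\omega$. Then

$$\|\hat Xz-\hat u\|^2=\|(I-P)\hat Xz\|^2\le\langle I-P,\hat X\rangle\,\hat X[z]\le\frac{g_k}{\gamma\omega}.$$

The lemma follows because $B^{-1/2}\hat Xz\in V_{k-1}$ and $\|B^{-1/2}\|\le1$. □

**Lemma 5** *For each $j\le N$, at most $L$ indices $k\in[j,N]$ satisfy $\theta_k-\theta_j\le ag_k$.*

Proof. Fix a certificate $X=\sum_iv_iv_i^T$ of level $\theta_j$, with $v_i\in V_{j-1}$ and $\sum_i\|v_i\|^2=1$. Let $\Pi_i$ be the orthogonal projector on

$$\operatorname{span}\{A_0v_i,\dots,A_pv_i,B_0v_i,\dots,B_pv_i\},$$

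and put $\tau_k=\sum_i\|v_i\|^2\|\Pi_iq_k\|^2$. The $q_k$ are orthonormal, so

$$\sum_k\tau_k\le2p+2. \tag{5}$$

Now fix $k\in[j,N]$. Evaluate $A$ and $B$ at $x^{(k)}$, and drop the index $k$ from $g_k$ and from (3). Let

$$S=\theta_kB-A,\qquad M=S+gB.$$

The form $S$ is positive semidefinite on $V_{k-1}$. Moreover, $0\preceq M\preceq B$ and $Mu=0$. For $v=v_i$, the identity $Su=-gBu$ gives

$$g\,u^TBv=-y^TSv-\delta\,q^TSv. \tag{6}$$

For the first term, note that $S[y]\le M[y]=\delta^2M[q]\le\chi\delta^2$. The Cauchy–Schwarz inequality on $V_{k-1}$ then yields

$$(y^TSv)^2\le\chi\delta^2S[v].$$

For the second term, we use $SB^{-1}S=MB^{-1}M-2gS-g^2B$ and $MB^{-1}M\preceq M$. As $S[v]\ge0$,

$$\|Sv\|^2\le\chi\,(SB^{-1}S)[v]\le\chi M[v]\le\chi S[v]+\chi^2g\|v\|^2.$$

The vector $Sv$ lies in the range of $\Pi_i$, so

$$(q^TSv)^2\le\chi S[v]+\chi^2g\|v\|^2\|\Pi_iq\|^2.$$

Squaring (6) and summing over $i$, we obtain

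$$g^2\,u^TBXBu\le2\delta^2\big(2\chi\langle S,X\rangle+\chi^2g\tau_k\big).$$

Here $\langle S,X\rangle\le(\theta_k-\theta_j)\langle B,X\rangle$ and $\langle B,X\rangle\ge1$. Divide by $g^2\langle B,X\rangle$, and apply visibility and Lemma 4. This gives

$$\gamma\omega^2\le4\chi\,\frac{\theta_k-\theta_j}{g_k}+2\chi^2\tau_k.$$

If $\theta_k-\theta_j\le ag_k$, it follows that $\tau_k\ge2a/\chi$. By (5), this happens at most $L$ times. □

**Theorem 6** *If the pencil is $(\gamma,\omega)$-visible at level $\theta_1$, then every run of Algorithm 1 satisfies*

$$N\le\frac{3\chi}{a^2}\,(p+1)\log\frac1{a\epsilon},\qquad a=\frac{\gamma\omega^2}{8\chi}.$$

Proof. The numbers $h_k=\lambda^*-\theta_k\in[0,1]$ are nonincreasing, and $h_k\le g_k$. Divide $1,\dots,N$ into consecutive blocks of length $\lfloor L\rfloor+1$. By Lemma 5, a complete block that starts at $j$ contains an index $k$ with $h_j-h_k>ag_k$. Hence $h_j>a\epsilon$ and $h_j>(1+a)h_k$.

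If there are $t\ge1$ complete blocks, it follows that $a\epsilon<(1+a)^{-(t-1)}$. Therefore

$$N\le(L+1)\Big(2+\frac2a\log\frac1{a\epsilon}\Big).$$

Since $a\le1/8$ and $L\ge16$, this implies the stated bound. □

Within a block, the proof needs only the range of one certificate and the vectors added in that block. The bound therefore also holds if, at the start $j$ of each block, the subspace is cut back to the range of a certificate of level $\theta_j$.

### 3.2 Separated eigenvalues and compliance

**Corollary 7** *(a) If $\gamma>0$ and $\lambda_2(x)\le\theta_1-\gamma$ on $\mathcal H$, then Theorem 6 applies with $\omega=\gamma$.*

*(b) Let $A=ff^T$ with $\|f\|=1$. From every starting point, $N\le Cp\log(2/\epsilon)$, where $C$ depends only on $\chi$.*

Proof. (a) The span in Definition 3 is that of one maximal eigenvector $u$. Let $\sigma=u^TBXBu/\langle B,X\rangle\in[0,1]$. Expanding in eigenvectors gives

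$$\theta_1\le\frac{\langle A,X\rangle}{\langle B,X\rangle}\le\sigma\lambda_{\max}+(1-\sigma)\lambda_2\le\sigma+\theta_1-\gamma.$$

Hence $\sigma\ge\gamma$.

(b) Since $B(x)\preceq\chi B(x^{(0)})$, we have $\theta_1\ge\lambda_{\max}(x^{(0)})/\chi\ge\chi^{-2}$. As $\lambda_2=0$, part (a) applies with $\gamma=\chi^{-2}$. □

## 4 The subspace method for vibration problems

We now drop visibility and allow any $V_0$. In its place, we use the fact that a mass matrix has few large eigenvalues relative to a stiffness matrix.

### 4.1 A volume estimate

Comparing a Gram determinant with approximation errors is a device from the analysis of greedy reduced bases [4]. We apply it after dividing each eigenvector by the square root of its own error bound.

**Lemma 8** *Let $E\subseteq Z$ be subspaces with $\dim E=m$ and $\dim Z\le D$, and let $K\ge1$ and $t>1$. Suppose that every maximal eigenvector $u$ at any $x\in\mathcal H$ satisfies (4) and*

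$$\operatorname{dist}(u,Z)^2\le\eta K\Delta(x),\qquad\eta=(3\chi K)^{-t}.$$

*Then*

$$N\le D+\frac{D+m\log(1/\epsilon)}{t-1}.$$

Proof. Assume that $N>D$. Let $U$ have the columns $u_k/\sqrt{Kg_k}$, $k\le N$, and the singular values $\sigma_1\ge\dots\ge\sigma_N$. By Lemma 1,

$$\prod_i\sigma_i^2=\det(U^TU)\ge\prod_k\frac{\delta_k^2}{Kg_k}\ge(\chi K)^{-N}.$$

Each column has squared norm at most $1/\epsilon$. Since $\Delta(x^{(k)})\le g_k$, its squared distances to $E$ and $Z$ are at most $1$ and $\eta$. The Eckart–Young theorem gives

$$\sum_{i\le m}\epsilon\sigma_i^2\le N,\qquad\sum_{m<i\le D}\sigma_i^2\le N,\qquad\sum_{i>D}\frac{\sigma_i^2}{\eta}\le N.$$

These $N$ summands have mean at most 3, so their product is at most $3^N$. Hence $(3\chi K)^{t(N-D)-N}\le\epsilon^{-m}$. Take logarithms and use $\log(3\chi K)>1$. □

### 4.2 Pencils with decaying eigenvalues

We assume that $\lambda^*>0$ and that there is a matrix $\bar A$, with eigenvalues $\nu_1\ge\nu_2\ge\cdots$, such that

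$$A(x)\preceq\bar A\quad(x\in\mathcal H),\qquad\nu_j\le c\lambda^*j^{-\alpha}, \tag{7}$$

where $c,\alpha>0$. For elliptic problems with coefficients between fixed positive bounds, this is Weyl's eigenvalue estimate.

**Theorem 9** *Assume (7) and strict complementarity with constants $(m,\mu,\gamma)$, and let $K=\chi/(\mu\gamma)$. There is a constant $C$, depending only on $c,\alpha,\chi,K$, such that the following holds for every $V_0$ and every run of Algorithm 1.*

*(a) With $d=\lfloor\frac12\sqrt\chi\log(12\chi K)\rfloor$,*

$$N\le Cm(p+1)^{d+1}+m\log(1/\epsilon).$$

*(b) If $B(x)\equiv I$, then*

$$N\le m(p+1)+C\frac{\Lambda}{\log\Lambda},\qquad\Lambda=m\big(p+1+\log(1/\epsilon)\big).$$

Proof. Let $u$ be a maximal eigenvector at $x$, and evaluate $A$, $B$ and $\lambda=\lambda_{\max}$ there. By Lemma 3, $u=e+w$ with $e\in E$ and $\|w\|^2\le K\Delta(x)$. The eigenvalue equation reads

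$$Bw=(\lambda^{-1}A-B)e+\lambda^{-1}Aw.$$

Let $F$ be the span of $r$ leading eigenvectors of $\bar A$, or the whole space if $r\ge n$. Let $Q$ be the orthogonal projector on $F^\perp$. Then

$$\|QA\|\le\|QA^{1/2}\|\,\|A^{1/2}\|\le(c\lambda^*r^{-\alpha})^{1/2}(\lambda\chi)^{1/2}.$$

Hence $Bw=z+z'$, where $z'=\lambda^{-1}QAw$ and

$$z\in T:=F+\sum_{i=0}^p(A_iE+B_iE),\qquad\|z'\|^2\le c\chi r^{-\alpha}\|w\|^2. \tag{8}$$

The space $T$ does not depend on $x$.

(a) We approximate $B^{-1}$ by a polynomial, as is usual in width estimates [1]. Let $\rho=1/(6\chi K)$. Chebyshev polynomials give a polynomial $\varphi$ of degree at most $d$ with

$$|1-\xi\varphi(\xi)|\le2\exp\big(-2(d+1)/\sqrt\chi\big)\le\rho\qquad(1\le\xi\le\chi).$$

In particular, $\|\varphi(B)\|\le2$. Choose $r=\lceil(4c\chi/\rho^2)^{1/\alpha}\rceil$. Then

$$\|w-\varphi(B)z\|\le\|(I-\varphi(B)B)w\|+2\|z'\|\le\frac{\|w\|}{3\chi K}.$$

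As a polynomial in $x$, $\varphi(B(x))$ has at most $(p+1)^d$ matrix coefficients. Let $Z$ be the sum of $E$ and the images of $T$ under these coefficients. Lemma 8 applies with $t=2$ and $D=m+(p+1)^d(r+2m(p+1))$. This proves (a).

(b) Take $\chi=1$. Since $A(x^*)e=\lambda^*e$ for $e\in E$, we have $T=F+E+\sum_{i\ge1}A_iE$. By (8), Lemma 8 applies with

$$Z=T,\qquad D=r+m(p+1),\qquad t=\frac{\log(r^\alpha/c)}{\log(3K)},$$

provided that $t>1$. It gives

$$N\le m(p+1)+r+\frac{\Lambda+r}{t-1}. \tag{9}$$

Let $r=\lceil\sqrt\Lambda\rceil$. If $\Lambda$ exceeds a constant depending on $c,\alpha,K$, then $t-1\ge\alpha\log\Lambda/(4\log(3K))$, and (b) follows. For the remaining values $\Lambda\ge2$, use (9) with a fixed $r$ for which $t\ge2$, and enlarge $C$. □

### 4.3 Laplacian

Let $\mathcal L$ be the positive definite seven-point Dirichlet Laplacian on the unit cube, with $n_0\ge2$ interior points in each direction. Let $M(x)$ be diagonal and affine in $x$, with $I\preceq M(x)\preceq bI$ on $\mathcal H$. The multivariate test problem of [3] has the form $(-\mathcal L,M(x))$. Its Ritz values are increasing functions of those of

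$$A(x)=b^{-1}\mathcal L^{-1/2}M(x)\mathcal L^{-1/2},\qquad B=I, \tag{10}$$

on corresponding subspaces, so the iterates are the same.

**Corollary 10** *For (10), every run from every start satisfies $N\le p+C\Lambda/\log\Lambda$, where $\Lambda=p+1+\log(1/\epsilon)$ and $C$ depends only on $b$.*

Proof. The eigenvalue of $\mathcal L$ with index $j\in\{1,\dots,n_0\}^3$ lies in $[4\|j\|^2,\pi^2\|j\|^2]$. Hence (2) holds, $\lambda^*\ge1/(3\pi^2b)$, and (7) holds with $\bar A=\mathcal L^{-1}$, $c=8b$ and $\alpha=2/3$. It remains to bound $\lambda_1-\lambda_2$ from below in terms of $b$.

Let $\phi>0$ be the unit eigenvector for the smallest eigenvalue $\kappa\le3\pi^2$ of $\mathcal L$. Expand each one-dimensional heat kernel in sines, and use $|\sin j\xi|\le j|\sin\xi|$ and $\sum_{j\ge2}j^2e^{\pi^2-4j^2}<0.01$. This gives, entrywise,

$$\tfrac12e^{-t\kappa}\phi\phi^T\le e^{-t\mathcal L}\le2e^{-t\kappa}\phi\phi^T\qquad(t\ge1).$$

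Also, $e^{-t\mathcal L}$ has nonnegative entries for all $t\ge0$. Integration gives $\mathcal L^{-1}\ge c_0\phi\phi^T$ entrywise, with an absolute constant $c_0>0$.

The matrix $G=M^{1/2}\mathcal L^{-1}M^{1/2}$ has the eigenvalues $b\lambda_i$. Put $\psi=M^{1/2}\phi$, and choose a unit vector $v\perp\psi$ in the span of two leading eigenvectors of $G$. With entrywise absolute values,

$$b\lambda_2\le(G-c_0\psi\psi^T)[v]\le(G-c_0\psi\psi^T)[\,|v|\,]\le b\lambda_1-c_0(\psi^T|v|)^2.$$

Let $z=M^{-1/2}|v|$, so that $\|z\|^2\ge1/b$. The off-diagonal entries of $\mathcal L$ are nonpositive, so $\mathcal L[z]\le G^{-1}[v]\le1/(b\lambda_2)\le6\pi^2$. By Jensen's inequality,

$$2(\psi^T|v|)^2\ge2(\phi^Tz)^2\ge e^{-\mathcal L}[z]\ge b^{-1}e^{-6\pi^2b}.$$

Thus the gap is bounded below, and Theorem 9(b) applies with $m=\mu=1$. □

### 4.4 Infinitely many parameters

Let $\Omega$ be a smooth bounded connected domain in two or three dimensions. Let $\mathcal H$ consist of all measurable densities $1\le\rho\le b$ with a given integral strictly between $|\Omega|$ and $b|\Omega|$. On $H_0^1(\Omega)$ with the Dirichlet inner product, take $B=I$ and $A(\rho)[v]=\int\rho v^2$. A constant factor, which we suppress, gives (2). The reduced problems have minimizers by weak* compactness.

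This is the composite membrane problem. It is known [2] that there is a minimizer $\rho^*$, with positive unit eigenfunction $u^*\in C^1(\bar\Omega)$, and a number $\tau>0$ such that $\rho^*=1$ where $u^*>\tau$ and $\rho^*=b$ where $u^*<\tau$. For bang-bang problems with a quadratic growth condition, conditional gradient methods converge linearly [12]. The subspace method has a superlinear bound.

**Theorem 11** *Suppose that $\nabla u^*\ne0$ on $\{u^*=\tau\}$. From every starting density, $N=O(\log(1/\epsilon)/\log\log(1/\epsilon))$ as $\epsilon\to0$.*

Proof. Put $\psi=\rho-\rho^*$ and $W=|(u^*)^2-\tau^2|$. The signs of $\psi$ and the identity $\int\psi=0$ give

$$0\le\int|\psi|W=\int\psi\,(u^*)^2\le\Delta(\rho). \tag{11}$$

So the projector on $u^*$ is an optimal certificate. The largest eigenvalue is always simple, and $\rho\mapsto A(\rho)$ is weak*-to-norm continuous on $\mathcal H$ by Rellich's theorem. The gap is therefore uniform. The proofs of Lemmas 1, 3 and 8 apply in this Hilbert space without change, with $E=\operatorname{span}\{u^*\}$.

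We claim that, for unit $\phi\in H_0^1(\Omega)$,

$$\int|\psi\phi|\le C\Delta(\rho)^{1/2}\|\phi\|_{L^2}^{1/2}. \tag{12}$$

Cover $\{u^*=\tau\}$ by finitely many open boxes in $\Omega$, in each of which one partial derivative of $u^*$ is bounded away from zero. Let $\Gamma$ be a segment that crosses a box in that direction. The set $\{W\le\sigma\}$ has length at most $C\sigma$ in $\Gamma$. Hence $\int_\Gamma|\psi|\le C\sigma+\sigma^{-1}\int_\Gamma|\psi|W$ for all $\sigma>0$. Optimization in $\sigma$ and the one-dimensional Sobolev inequality give

$$\Big(\int_\Gamma|\psi|\Big)^2\le C\int_\Gamma|\psi|W,\qquad\sup_\Gamma\phi^2\le C\|\phi\|_{L^2(\Gamma)}\|\phi\|_{H^1(\Gamma)}.$$

Integrate over the segments, using the Cauchy–Schwarz inequality twice and (11). This proves (12) for the boxes. Outside them, $W$ is bounded below, so $\int\psi^2\le C\Delta(\rho)$ there. This completes the proof of (12).

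Let $Z$ be spanned by $u^*$ and the first $r$ Dirichlet eigenfunctions of $\Omega$. A unit $\phi\perp Z$ has $\|\phi\|_{L^2}\le Cr^{-1/3}$ and $\int\rho^*u^*\phi=0$. Write a maximal eigenvector at $\rho$ as $u=\beta u^*+w$, with $|\beta|\le1$ and $\|w\|^2\le K\Delta(\rho)$. Then

$$\lambda_{\max}(\rho)\int\nabla u\cdot\nabla\phi=\beta\int\psi u^*\phi+\int\rho w\phi.$$

By (12), $\operatorname{dist}(u,Z)^2\le Cr^{-1/3}\Delta(\rho)$. Apply Lemma 8 with $D=r+1$ and $r=\lceil\sqrt{\log(1/\epsilon)}\rceil$, so that $t$ is of order $\log\log(1/\epsilon)$. □

## 5 Worst-case examples

We first compare the two methods of [3]. We then examine the sharpness of Theorem 6 and of Theorem 9(a).

### 5.1 The diagonal method

**Example 1** Let $p\ge2$, $\nu=1/(10p)$, $\beta=\frac12-\nu$, $B=I$ and

$$A(x)=\begin{bmatrix}1/2&x^T\\x&\nu I\end{bmatrix}.$$

Then $\lambda_{\max}=\frac12+\Delta$, where $\Delta(\Delta+\beta)=\|x\|^2$. Let $r$ and $s$ be the values of $\|x\|$ at which $\Delta=\nu/8$ and $\Delta=\nu/2$. Put $s'=s/\sqrt{p-1}$ and $\mathcal H=[-r,r]\times[-s',s']^{p-1}$.

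On $\mathcal H$ we have $\|x\|^2\le\nu/2$. Hence $0\preceq A(x)\preceq\operatorname{diag}(1,2\nu I)$, and $\lambda_2\le\nu$ by interlacing. The Rayleigh quotient of the maximal eigenvector at $y$ is

$$R_y(x)=\frac12+\frac{2y^Tx-\beta\Delta(y)}{\beta+2\Delta(y)}.$$

Start at $re_1$. Both methods may choose $x^{(1)}=-re_1$, and $\theta_1\ge\frac12-\frac38\nu$. So Corollary 7(a) and Theorem 9(b) apply with absolute constants.

After these two points, the minimum of the diagonal model is at least $\frac12-\frac\nu8$, and it is attained on the whole section $x_1=0$. By Hoeffding's inequality and greedy selection, there are at least $e^{(p-1)/32}$ points $(0,\pm s',\dots,\pm s')$ with pairwise inner products at most $s^2/4$. Any two of them satisfy

$$R_y(y')\le\frac12-\frac\nu2\cdot\frac{\beta-\nu/2}{2(\beta+\nu)}\le\frac12-\frac\nu8.$$

Each unvisited point therefore remains a minimizer of the model. *The diagonal method can make $e^{(p-1)/32}$ iterations, all with $\Delta\ge1/(80p)$.*

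For the subspace method, $V_1$ is spanned by the first two coordinate vectors. It may continue with $x^{(k)}=s'e_k$ for $k=2,\dots,p$, where $\theta_k=\frac12$ and $g_k\ge\nu/(2p)$. Thus $N\ge p$ for $\epsilon<1/(80p^2)$. *For $m=1$, the leading term $p$ in Theorem 9(b) is sharp.*

### 5.2 A compliance problem

**Example 2** Let $J,q\ge1$, and let $e_1,\dots,e_J$ be the standard basis of $\mathbb R^J$. For $1\le j\le J$, put

$$s_j=2^{-j-2},\qquad w_j=\sum_{i\ge j}s_ie_i,\qquad r_j=\|w_j\|^2\le\tfrac43s_j^2\le\tfrac1{48},$$

$$C_j=I+3e_je_j^T,\qquad Q_j=\frac{w_jw_j^T}{3s_j^2}+2(I-e_je_j^T).$$

Set also $w_0=w_1$, $C_0=I$ and $Q_0=2I$. The parameters are probability vectors $(\xi_0,\dots,\xi_J)$ and $(\zeta_0,\dots,\zeta_q)$, so $p=J+q$. We label the vertices of $\mathcal H$ by pairs $(j,l)$. For $v=(t,w,z_1,\dots,z_q)\in\mathbb R\times(\mathbb R^J)^{q+1}$, define $A[v]=t^2/2$ and

$$B(x)[v]=\sum_{j=0}^J\xi_j\Big(t^2-2t\,w_j^Tw+C_j[w]+\sum_{l=1}^qQ_j[z_l]\Big)+2\sum_{l=1}^q\zeta_l\,w^Tz_l.$$

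We first bound the contrast. Write $z=\sigma e_j+z'$ with $z'\perp e_j$. Then $w_j^Tz/s_j=\sigma+\sigma'$ with $(\sigma')^2\le\|z'\|^2/3$, and $(\sigma+\sigma')^2\ge\frac78\sigma^2-7(\sigma')^2$. This gives $Q_j\succeq\frac76C_j^{-1}$, which also holds for $j=0$. At a vertex, use

$$2|w^Tz_l|\le\tfrac{13}{14}C_j[w]+\tfrac{14}{13}C_j^{-1}[z_l],\qquad2|t\,w_j^Tw|\le\tfrac12t^2+\tfrac1{24}\|w\|^2.$$

We find $A\preceq B$ and $I/50\preceq B$, while $B\preceq6I$ follows by bounding each term. These inequalities extend to $\mathcal H$ by convexity. So $(50A,50B)$ satisfies (2) with $\chi=300$.

For this pencil,

$$\frac1{2\theta_V(x)}=\min\{B(x)[v]:v\in V,\ t=1\}.$$

The vector $(1,0,\dots,0)$ shows that $\lambda^*\ge\frac12$. Let $v_j=(1,w_j,0,\dots,0)$. Start at the vertex $(0,0)$, where $v_1$ spans the maximal eigenspace.

We claim that the method may then visit $(j,1),\dots,(j,q),(j,0)$ for $j=1,\dots,J$ in turn. The visit to $(j,l)$ adds to the subspace the vector $e_j$, placed in the block $z_l$ if $l\ge1$ and in the block $w$ if $l=0$. Suppose that this holds for all visits before $(j,l)$. Then the current subspace $V$ contains $v_j$.

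At a vertex with first label $i$, the value $B[v_j]$ equals $1-r_j$ if $i<j$, and $1+r_j+3s_i^2-2r_i$ if $i\ge j$. The numbers $3s_i^2-2r_i$ are positive and decreasing. Hence, on all of $\mathcal H$,

$$B(x)[v_j]\le\Phi_j:=1+3s_j^2-r_j,\qquad\theta_V(x)\ge\frac1{2\Phi_j}.$$

At the vertex $(j,l)$, the vector $Bv_j$ has $3s_je_j$ in the block $w$. It has $w_j$ in the block $z_l$ if $l\ge1$, and zero in the other $z$ blocks. It is therefore orthogonal to every vector of $V$ with $t=0$. So $\theta_V=1/(2\Phi_j)$ at this vertex, which is thus a minimizer of the reduced problem.

The minimizer of $B[v]$ over all $v$ with $t=1$ is obtained from $v_j$ by subtracting $3s_je_j$ in the block $z_l$ if $l\ge1$, and $\frac34s_je_j$ in the block $w$ if $l=0$. This follows from $3s_jQ_je_j=w_j$ and $C_je_j=4e_j$. The claim is proved.

We have $\lambda_2=0$ and $\theta_1>1/3$, so Corollary 7(a) applies with absolute constants. During round $j$,

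$$g_k\ge\lambda^*-\theta_k\ge\frac12-\frac1{2\Phi_j}>\frac{s_j^2}2.$$

Hence $N\ge J(q+1)$ whenever $\epsilon\le4^{-J}/32$. For given $p$ and $\epsilon$, take the largest such $J\le p/2$. *For $2^{-p}\le\epsilon\le1/128$, the order $p\log(1/\epsilon)$ in Theorem 6 is attained.*

### 5.3 The role of the contrast

**Example 3** Let $d\ge1$ and $q\ge2$. The parameters are $\xi\in[0,1]$ and probability vectors $\zeta^{(1)},\dots,\zeta^{(d)}\in\mathbb R^q$, so $p=d(q-1)+1$. For $v=(s,t,z_0,\dots,z_d)$, with scalars $s,t,z_0$ and $z_j\in(\mathbb R^q)^{\otimes j}$, let

$$A(x)[v]=\frac{1+6\xi}9s^2+\frac{1+\xi}3t^2,$$

$$B(x)[v]=s^2+t^2+(t-z_0)^2+2d\sum_{j=1}^d\sum_{l=1}^q\zeta_l^{(j)}\|z_j-z_{j-1}\otimes e_l\|^2.$$

We have $z_0^2\le2B[v]$ and $2d\sum_j(\|z_j\|-\|z_{j-1}\|)^2\le B[v]$, so $\|z_j\|^2\le\frac92B[v]$. It follows that $I/(8d)\preceq B\preceq8dI$. After scaling, (2) holds with $\chi=64d^2$, and (7) holds with $\bar A$ of rank two and constants independent of $q$.

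The nonzero eigenvalues are $(1+6\xi)/9$ and $(1+\xi)\kappa(\zeta)/3$, where

$$\kappa(\zeta)=\frac1{\min_{t=1}B[v]}\in[\tfrac12,1].$$

Thus $\lambda^*=\min\kappa/3\ge1/6$. If $\Delta\le1/90$, then $\xi\le1/15$ and $\lambda_2\le\frac16-\frac1{90}$. The problem is therefore strictly complementary with constants $(1,1,1/90)$.

Start at $\xi=1$. The maximal eigenvector is the $s$ coordinate vector, so every reduced minimum is at least $1/9$. At $\xi=0$ and $\zeta^{(j)}=e_{l_j}$, the largest eigenvalue is $1/3$, with eigenvector

$$(0,\ 1,\ 1,\ e_{l_1},\ e_{l_1}\otimes e_{l_2},\ \dots,\ e_{l_1}\otimes\dots\otimes e_{l_d}).$$

Fix a word $(l_1,\dots,l_d)$, and let $v$ be a combination of the starting vector and the eigenvectors of other words. The entry of $z_j$ with index $(l_1,\dots,l_j)$ equals $t$ for $j=0$ and zero for $j=d$. The sum of its squared increments is thus at least $t^2/d$. At the vertex of the fixed word, this gives

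$$B[v]\ge s^2+3t^2=9A[v].$$

Every unvisited word therefore minimizes the reduced problem, with $g_k=2/9$. *For $\epsilon<2/9$, there is a run with*

$$N\ge q^d\ge(p/d)^d,\qquad d=\sqrt\chi/8.$$

So the exponent in Theorem 9(a) is sharp up to a factor of order $\log\chi$. The example also shows that visibility cannot be omitted from Theorem 6.

## 6 Conclusions

We determined how the cost of the subspace method grows with the number of affine parameters in three settings. Under visibility, and in particular for compliance minimization with bounded contrast, the cost is $O(p\log(1/\epsilon))$. Under strict complementarity and eigenvalue decay, it is polynomial in $p$ from any start, with an exponent that must grow with the contrast. If also $B$ is constant and the optimal eigenvalue is simple, it is at most $p+o(p+\log(1/\epsilon))$. The diagonal method can be exponential in all three settings.

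The constants are far from optimal, especially in Corollary 10, and the work spent on the reduced problems is not counted. Inexact solves, and lower bounds that hold for every tie-breaking rule, are not treated here.
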